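# Efficient Label Shift Quantification Without a Learnable Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification asks for the class proportions of an unlabeled test set, given labeled training data with the same class-conditional distributions. Chow [2022] identified the semiparametric efficiency bound $V^{\rm eff}$ for this problem and attained it, assuming that a certain score function can be learned. We remove that assumption and determine what happens when it is false.

First, we give a quantifier, LOCQ, that attains $V^{\rm eff}$ for all fixed, linearly independent class distributions and all ratios of sample sizes. Second, we let the class distributions vary arbitrarily with the sample size on a countable alphabet. For comparable sample sizes we find the exact local minimax variance matrix $V^\star\succeq V^{\rm eff}$. LOCQ attains it, and no quantifier improves on it, even one that knows the class distributions up to a small perturbation and a renaming of the symbols. We obtain necessary and sufficient conditions both for root-$n$ quantification and for attaining $V^{\rm eff}$.

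## 1 Introduction

Training and test populations often contain the same classes in different proportions. In verbal autopsy studies, for example, causes of death are recorded in a hospital, only symptoms are recorded in the community, and the goal is the distribution of causes in the community [King and Lu, 2008]. The assumption that each cause produces the same symptoms in both places is *label shift*. Estimating the new proportions is *quantification*.

A questionnaire with thirty binary symptoms has far more possible answers than respondents. Many symptom profiles are seen only once or twice, so their class probabilities cannot be estimated consistently without further structure. Existing efficiency theory depends on such estimates. This paper gives an efficiency theory that does not.

The Methodology section introduces our quantifier. The Theoretical Results section defines the new bound and deduces the main results from five lemmas, which are proved in the Appendix. The fourth section evaluates the bound in an example.

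### 1.1 Existing Quantifiers

Adjusted Classify & Count (ACC) quantifiers match the test mean of a function to a mixture of its class means [Forman, 2008; Lipton et al., 2018]. Vaz et al. [2019] study their rates, their limit laws and the choice of function. Information bounds for mixture proportions, obtained through multinomial approximations, go back to Hall and Titterington [1984].

The closest work is Chow [2022, Theorem 3.9]. It shows that a cross-fitted ACC quantifier, SELSE, has the smallest variance matrix in a family of regular, asymptotically linear quantifiers, for any ratio of test to training size. The theorem requires:

- class proportions bounded away from zero;
- overlapping classes (Assumption B2);
- a score in a known function class of controlled complexity (B4–B6);
- a pilot estimator with prescribed tails (B7).

Tian et al. [2023] later characterized all influence functions in this model. Lee et al. [2025] constructed efficient estimators of general target parameters, using a regression estimate that converges faster than $n^{-1/4}$. None of these results describes the optimal variance when the score cannot be learned.

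The discrete model also appears in physics as template fitting with finite simulation samples [Barlow and Beeston, 1993]. For the different problem of treatment effects, Zeng et al. [2024] study minimax rates with many discrete covariate values.

### 1.2 Our Contribution

We make two contributions, both through the **Leave-One-out Count Quantifier (LOCQ)**.

Theorem 3.6 obtains the limit law of SELSE with none of the four requirements above. The class distributions need only be linearly independent, which is necessary for identifying all proportions. The class sample sizes may also grow at unrelated rates.

Theorem 3.7 is the main result. For comparable sample sizes and interior proportions, it gives the exact efficiency bound along every sequence of class distributions on a countable alphabet, with no limit on the number of symbols. The bound applies to all quantifiers. It agrees with Chow's bound exactly when the rare symbols asymptotically share one vector of posterior class probabilities.

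Several of our tools are borrowed:

- The leave-one-out Poisson identity is that of Robbins [1956].
- Leaving an observation out of its own instrument, and an extra variance term, are familiar from regression with many instruments [Bekker, 1994; Angrist et al., 1999].
- Optimal weighting of a growing list of moments follows Hansen [1982] and Chamberlain [1987].
- Comparison up to renaming follows Orlitsky and Suresh [2015] and Valiant and Valiant [2016].
- Our lower bound treats incidental parameters as random [Kiefer and Wolfowitz, 1956; Bickel and Klaassen, 1986], and splits a random target as in Zhang [2005].

## 2 Methodology

### 2.1 Notation

The labels are $\mathcal Y=\{0,\dots,m\}$, with $m$ fixed. The samples are indexed by $a\in\mathcal A=\mathcal Y\cup\{\rm te\}$. Sample $a$ has size $n_a$ and distribution $P_a$ with density $p_a$, where $P_{\rm te}=\sum_y\pi_yP_y$. With $c_y=-\pi_y$ and $c_{\rm te}=1$, label shift says that $\sum_ac_aP_a=0$. Define

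$$
N=\min_an_a,\quad \kappa_a=\frac{n_a}N,\quad \sigma^2=\sum_a\frac{c_a^2}{n_a},\quad \eta_a=\frac{c_a}{\sigma\sqrt{n_a}},\quad \omega_a=\eta_a^2,\quad b_a=\frac{\eta_a}{\sqrt{\kappa_a}},
$$

$$
p=(p_y)_{y\in\mathcal Y},\qquad p_\gamma=\sum_a\omega_ap_a,\qquad \Omega=\operatorname{diag}(\omega_y)+\omega_{\rm te}\pi\pi^T .
$$

We estimate contrasts $u\cdot\pi$ for fixed $u\in\mathbb R^{\mathcal Y}$. Setting $u_{\rm te}=u\cdot\pi$ gives $u^T\Omega u=\sum_a\omega_au_a^2$.

A dot product with a vector in $\mathbb R^{\mathcal Y}$ runs over $\mathcal Y$ only. We write $|\cdot|$ for the $\ell_1$ norm and $e_a$ for the unit vectors. All quantities may depend on an index $n$ along which $N\to\infty$.

### 2.2 Related Quantifiers

Suppose $\mathbb E_yf=u_y$ for all $y$. The ACC quantifier based on $f$ estimates $u\cdot\pi$ with first order variance $\sigma^2\sum_a\omega_a\operatorname{Var}_af$. Define $V^{\rm eff}$ by

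$$
u^TV^{\rm eff}u=\sigma^2\inf\Big\{\sum_a\omega_a\operatorname{Var}_af:\ f\text{ bounded},\ \mathbb E_yf=u_y\ \forall y\Big\}. \tag{1}
$$

The objective equals $\int f^2p_\gamma-u^T\Omega u$. When $p/p_\gamma$ is bounded, the minimizer is therefore $f=\beta\cdot p/p_\gamma$ with $\beta=(G^{\rm eff})^{-1}u$, where

$$
G^{\rm eff}=\int\frac{pp^T}{p_\gamma},\qquad V^{\rm eff}=\sigma^2\big((G^{\rm eff})^{-1}-\Omega\big). \tag{2}
$$

By Lemmas 2.1 and 2.3 of Chow [2022], the block of $V^{\rm eff}$ for classes $1,\dots,m$ is the matrix $\mathbf V^{\rm eff}(\tau_n)/n$ of that paper.

### 2.3 Leave-One-Out Counts

Partition the covariate space into countably many cells, called *symbols*. Let $p_a(x)$ be the probability of symbol $x$, and put $r_x=(Np_a(x))_{a\in\mathcal A}$. Let $Z_x\in\mathbb Z_+^{\mathcal A}$ count the occurrences of $x$ in each sample.

Suppose for now that the sample sizes are Poisson with means $n_a$. Then the $Z_x$ are independent. We write $\mathbb E_r$ for expectation when $Z$ has independent Poisson coordinates with means $\lambda_a=\kappa_ar_a$. For $r=r_x$ we have $b\cdot\lambda=0$ and $b_a^2\lambda_a=\omega_ar_a$.

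We replace each observation by the counts of the *other* observations with the same symbol. For sample $a$, the relevant distribution is

$$
Q_a(z)=\sum_xp_a(x)\,\mathbb P_{r_x}(Z=z).
$$

Since $\sum_ac_aQ_a=0$, these new covariates again obey label shift. They are dependent, and the next lemma measures the effect. Define

$$
\nabla_ah(z)=h(z+e_a)-h(z),\qquad Dh(z)=\sum_ab_az_ah(z-e_a),\qquad \partial h=\sum_ab_a\lambda_a\nabla_ah .
$$

**Lemma 2.1 (Leave-One-Out Identities).** *If $b\cdot\lambda=0$ and $h$ is bounded, then*

$$
\mathbb E_rDh=0,\qquad \mathbb E_r[Z_aDh]=b_a\lambda_a\mathbb E_rh,\qquad \mathbb E_r(Dh)^2=(\omega\cdot r)\,\mathbb E_rh^2+\mathbb E_r(\partial h)^2 .
$$

*Proof.* The identity $\mathbb E_r[Z_aF(Z-e_a)]=\lambda_a\mathbb E_rF$ and $b\cdot\lambda=0$ give $\mathbb E_r[F\,Dh]=\mathbb E_r[h\,\partial F]$. Taking $F=1$ and $F=z_a$ proves the first two claims. For the third, take $F=Dh$, use $\nabla_aDh=b_ah+D\nabla_ah$, and apply the same formula to $\mathbb E_r[h\,D\partial h]$. ∎

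Put $\varphi_h(z)=Dh(z)-\sum_ab_az_aQ_ah$. By the lemma, $N^{-1/2}\sum_x\varphi_h(Z_x)$ has mean zero and variance

$$
\sum_a\omega_a\operatorname{Var}_{Q_a}h+\frac1N\sum_x\mathbb E_{r_x}(\partial h)^2. \tag{3}
$$

The first term is the usual ACC variance. The second arises because each observation also enters the counts of the others.

### 2.4 A Concise Description of LOCQ

Put $\zeta=(z_a/\kappa_a)_a$ and $\rho(z)=\zeta/(1+|\zeta|)$. Let $g(z)\in\mathbb R^L$ list the first $L=\lceil\log N\rceil$ monomials in $\rho(z)$, in order of degree.

**Step 1.** Replace each $n_a$ by $(1-N^{-1/4})n_a$. Draw independent $\hat n_a\sim\text{Poisson}(n_a)$, and keep $\hat n_a$ observations from sample $a$.

**Step 2.** Define $\hat{\mathbb E}_ah=\hat n_a^{-1}\sum_xZ_{x,a}h(Z_x-e_a)$. Let $\hat A$ have columns $\hat{\mathbb E}_yg$.

**Step 3.** Compute the pilot $\tilde\pi=(\hat A^T\hat A)^{-1}\hat A^T\hat{\mathbb E}_{\rm te}g$ and the corresponding $\tilde\eta$.

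**Step 4.** Estimate the quadratic form (3) by

$$
\begin{aligned}
\hat\Sigma={}&\sum_a\tilde\eta_a^2\big(\hat{\mathbb E}_a[gg^T]-\hat{\mathbb E}_ag\,\hat{\mathbb E}_ag^T\big)\\
&+\sum_{a,a'}\frac{\tilde\eta_a\tilde\eta_{a'}}{\sqrt{n_an_{a'}}}\sum_xZ_{x,a}\big(Z_{x,a'}-1\{a=a'\}\big)\,(\nabla_ag\,\nabla_{a'}g^T)(Z_x-e_a-e_{a'}).
\end{aligned}
$$

**Step 5.** With $\hat W=(\hat\Sigma+I/L)^{-1}$, output $\hat\pi=(\hat A^T\hat W\hat A)^{-1}\hat A^T\hat W\,\hat{\mathbb E}_{\rm te}g$.

If a step cannot be carried out, the output is the uniform vector.

We use two partitions. On a countable space, the *fine* partition makes every point a symbol. On a space whose σ-field is generated by a sequence of sets, the *coarse* partition is generated by the first $\lfloor\log_2\sqrt N\rfloor$ of them.

## 3 Theoretical Results

### 3.1 Data Generation

The sample sizes may be fixed at $n_a$, or multinomial with known means $n_a$. The second case includes Chow's $\tau_n$-IID regime, where $n_{\rm te}=n\tau_n$ and $n_y=n(1-\tau_n)\pi_y^{\rm tr}$.

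Both cases reduce to Poisson sampling. By Chebyshev's inequality, Step 1 produces Poisson samples with probability tending to one. Conversely, Poisson samples with means $(1+N^{-1/4})n_a$ contain samples of the original sizes with probability tending to one, so lower bounds transfer. These common factors change $V^{\rm eff}$ by $o(\sigma^2)$. By Lemma 3.3(c), they change the matrix $G$ below by $o(1)$. We therefore assume Poisson sampling with means $n_a$ in all proofs.

A sequence of problems is **balanced** if $\pi_y\ge\xi$ and $\kappa_a\le1/\xi$ for all $y,a$ and some fixed $\xi>0$. Then $\sigma^2\asymp1/N$, and all $\omega_a$ and $|b_a|$ are bounded away from zero. Constants $C$ depend on $m$ and, in balanced problems, on $\xi$.

### 3.2 The Efficiency Bound

A *profile* is a measure $\nu$ on $\{r\ge0:c\cdot r=0\}$ with $\int|r|\,d\nu\le2(m+2)$. The profile of our problem is $N^{-1}\sum_x\delta_{r_x}$, omitting null symbols. For any profile, put

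$$
Q_ah=\int r_a\mathbb E_rh\,d\nu,\qquad \mu(z)=\int\mathbb P_r(Z=z)\,d\nu,\qquad B(h)=\sum_{z\ne0}\mu(z)Dh(z)^2 .
$$

In a balanced problem, define $G=G(\nu)$ and, when $G$ is invertible, $V^\star$ by

$$
\beta^TG\beta=\sup_{h\text{ bounded}}\Big\{2\sum_y\beta_yQ_yh-B(h)\Big\},\qquad \boxed{V^\star=\sigma^2\,(G^{-1}-\Omega).} \tag{4}
$$

Call $\{z:|z|=j\}$ *level $j$*. The values of $Dh$ on level $j+1$ involve only the values of $h$ on level $j$. So (4) splits into finite-dimensional problems, and

$$
G=\sum_{j\ge0}A_j^TB_j^{+}A_j .
$$

Here $A_j(z,y)=Q_y(z)$, $B_j$ is the matrix of $B$ on level $j$, and $B_j^+$ is its pseudoinverse.

To compare (4) with (2), let $f(r)=\beta\cdot r/\omega\cdot r$ and $\beta^TG^{\rm eff}(\nu)\beta=\int(\omega\cdot r)f^2\,d\nu$. By Lemma 2.1, the objective in (4) falls short of $\beta^TG^{\rm eff}\beta$ by the *deficit*

$$
\int\Big[(\omega\cdot r)\,\mathbb E_r(h(Z)-f(r))^2+\mathbb E_r(\partial h)^2\Big]d\nu. \tag{5}
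$$

Hence $G\preceq G^{\rm eff}$ and $V^\star\succeq V^{\rm eff}$. For $\beta=\Omega\mathbf 1$ and $h=1$ the deficit vanishes, which gives $V^\star\mathbf 1=0$.

### 3.3 Local Minimaxity

A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Lower bounds for squared error follow by truncation. Define

$$
\mathcal U_\delta=\Big\{(\pi',P'):\ \max_y|\pi'_y/\pi_y-1|\le\delta,\ \ \sum_y\|p_y'-p_y\|_1\le\delta\Big\}.
$$

On a countable alphabet, let $\mathcal U_\delta^{\rm sym}$ consist of the members of $\mathcal U_\delta$ with their symbols permuted in any way.

We call LOCQ **locally minimax with variance $v$** over such neighborhoods if, for every loss,

$$
\liminf_n\ \inf_T\ \sup_{(\pi',P')}\mathbb E\,\ell\Big(\frac{T-u\cdot\pi'}{\sqrt v}\Big)\ge\mathbb E\,\ell(\mathcal N(0,1))\quad\text{for every }\delta>0, \tag{6}
$$

$$
\lim_{\delta\downarrow0}\ \limsup_n\ \sup_{(\pi',P')}\mathbb E\,\ell\Big(\frac{u\cdot\hat\pi-u\cdot\pi'}{\sqrt v}\Big)\le\mathbb E\,\ell(\mathcal N(0,1)). \tag{7}
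$$

The infimum in (6) is over all estimators, including those that know the center $(\pi,P)$.

For bounded matrices $\Xi_n$, we write $X_n\approx\mathcal N(0,\Xi_n)$ if $X_n$ converges in law to $\mathcal N(0,\Xi)$ along every subsequence on which $\Xi_n\to\Xi$.

### 3.4 Intermediate Results

Let $A$ have columns $Q_yg$. Let $B^{(L)}$ be the matrix of $\theta\mapsto B(\theta^Tg)$, and put $G_L=A^T(B^{(L)}+I/L)^{-1}A$. This is (4) restricted to $h=\theta^Tg$, with the penalty $\|\theta\|_2^2/L$.

**Lemma 3.1 (Limit Law of LOCQ).** *For any sequence of problems and partitions with $\liminf\lambda_{\min}(G_L)>0$, we have $(\hat\pi-\pi)/\sigma\approx\mathcal N(0,\Xi)$, where*
$$V^{\rm eff}/\sigma^2\preceq\Xi\preceq G_L^{-1}-\Omega .$$
*In balanced problems, also $\Xi\succeq G^{-1}-\Omega$.*

**Lemma 3.2 (Approximation Near Fixed Distributions).** *Suppose the class densities converge in $L^1$ to those of linearly independent $P_0,\dots,P_m$. With the coarse partition, $G_L$ is eventually invertible and $G_L^{-1}-\Omega\preceq V^{\rm eff}(\pi,P)/\sigma^2+o(1)I$.*

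**Lemma 3.3 (Uniform Approximation).** *In balanced problems, the following hold uniformly over profiles.*

*(a) For $\|\beta\|_2\le1$ and $J\ge1$, the choice $h(z)=f(\zeta)$ on levels $j\ge J$ contributes at most $C/J$ to the deficit (5).*

*(b) $G_L-G\to0$ as $L\to\infty$.*

*(c) Move $\pi$ by at most $\delta$, move the points of $\nu$ so that $\int|r'-r|\,d\nu\le\delta$, and add a profile $\nu'$ with $\int|r|\,d\nu'\le\delta$. The resulting change in $G$ tends to zero with $\delta$.*

*(d) If $\nu_2$ is supported on $\{|r|>K\}$, then $G(\nu_1+\nu_2)-G(\nu_1)-G^{\rm eff}(\nu_2)\to0$ as $K\to\infty$.*

**Lemma 3.4 (Lower Bound for Fixed Distributions).** *Let $P_0,\dots,P_m$ be fixed and linearly independent, and put $v=u^TV^{\rm eff}u$. If $\min_y\pi_y/\sigma\to\infty$ and $\liminf v/\sigma^2>0$, then (6) holds over $\mathcal U_\delta$.*

**Lemma 3.5 (Lower Bound on Countable Alphabets).** *In a balanced sequence of problems on the alphabet $\mathbb N$ with $\liminf\lambda_{\min}(G)>0$, (6) holds over $\mathcal U^{\rm sym}_\delta$ with $v=u^TV^\star u$, for every nonconstant $u$.*

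### 3.5 Main Results

**Theorem 3.6 (Efficiency for All Fixed Distributions).** *Let $P_0,\dots,P_m$ be fixed, linearly independent distributions on a countably generated space. Let the sample sizes tend to infinity at any rates, and let $\pi$ be any sequence in the closed simplex. Then LOCQ with the coarse partition satisfies*

$$
(\hat\pi-\pi)/\sigma\approx\mathcal N(0,V^{\rm eff}/\sigma^2).
$$

*If also $\min_y\pi_y/\sigma\to\infty$ and $\liminf u^TV^{\rm eff}u/\sigma^2>0$, it is locally minimax over $\mathcal U_\delta$ with variance $u^TV^{\rm eff}u$.*

**Theorem 3.7 (Exact Efficiency Bound on Countable Alphabets).** *Consider any balanced sequence of problems on $\mathbb N$, with class distributions depending arbitrarily on $n$. Use the fine partition.*

*(a) If $\liminf\lambda_{\min}(G)>0$, then*

$$
(\hat\pi-\pi)/\sigma\approx\mathcal N(0,V^\star/\sigma^2).
$$

*For every nonconstant $u$, LOCQ is locally minimax over $\mathcal U_\delta^{\rm sym}$ with variance $u^TV^\star u$.*

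*(b) If $\lambda_{\min}(G)\to0$, then root-$N$ quantification is impossible. That is, for all $\delta,M>0$,*

$$
\inf_T\ \sup_{\mathcal U_\delta^{\rm sym}}\ \mathbb P\big(|T-\pi'|>M/\sqrt N\big)\to1 .
$$

*(c) For $K\ge4$, define*

$$
\Delta_K=\min_{s\in\mathbb R^{\mathcal Y}}\sum_{x:\,|r_x|\le K}p_\gamma(x)\Big\|\frac{p(x)}{p_\gamma(x)}-s\Big\|_2^2 .
$$

*Then, for every $n$,*

$$
e^{-K/\xi}\Delta_K\le\operatorname{tr}(G^{\rm eff}-G)\le\Delta_K+C/K .
$$

The vector $p(x)/p_\gamma(x)$ is a rescaled vector of posterior class probabilities. So $\Delta_K$ measures how much these probabilities vary among symbols that are seen a bounded number of times.

Suppose $\lambda_{\min}(G^{\rm eff})$ is bounded away from zero. The theorem then shows that $V^{\rm eff}$ is attainable over $\mathcal U_\delta^{\rm sym}$, for all contrasts, **if and only if** $\Delta_K\to0$ for every $K$. With $k$ symbols we have $\Delta_K\le CKk/N$, so $k=o(N)$ always suffices. Section 4 shows that $k\asymp N$ does not.

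The permutations express the absence of prior knowledge about which symbols resemble one another. For a quantifier that ignores the names of the symbols, the lower bounds hold over the ordinary neighborhoods $\mathcal U_\delta$.

### 3.6 Proof of Main Results

*Proof of Theorem 3.6.* The matrix $V^{\rm eff}/\sigma^2$ is bounded, since a fixed admissible $f$ can be used in (1). Lemmas 3.1 and 3.2 therefore give the limit law, and Lemma 3.4 gives (6).

By a diagonal argument, it suffices to check (7) along sequences $(\pi',P')\in\mathcal U_{\delta_n}$ with $\delta_n\to0$. Along these, $\sigma'/\sigma\to1$, and (1) gives $u^TV^{\rm eff}(\pi',P)u=(1+o(1))v$. By Lemmas 3.1 and 3.2, the error of LOCQ is asymptotically normal with variance at most $(1+o(1))v$. ∎

*Proof of Theorem 3.7.* (a) Lemmas 3.1 and 3.3(b) give the limit law, and Lemma 3.5 gives (6). By (1), $V^\star\succeq V^{\rm eff}\succeq(\operatorname{diag}\pi-\pi\pi^T)/n_{\rm te}$, so $v\asymp\sigma^2$. Along any sequence in $\mathcal U^{\rm sym}_{\delta_n}$ with $\delta_n\to0$, the matrix $V^\star$ changes by $o(\sigma^2)$, by Lemma 3.3(c). The limit law for that sequence gives (7).

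(b) Truncate the class distributions to finite supports, at a cost $o(1)$ in $L^1$. Multiply them by $1-\varepsilon$, and give each class a new private symbol of mass $\varepsilon$. Call the new matrix $G^\varepsilon$.

Lemma 3.3(d) gives $G^\varepsilon\succeq(\varepsilon-o(1))I$, so part (a) applies to the new problem. Lemma 3.3(c) shows that $\limsup_n\lambda_{\min}(G^\varepsilon)\to0$ as $\varepsilon\to0$. Thus some diagonal entry of $(G^\varepsilon)^{-1}-\Omega$ is as large as we wish, and along subsequences we may fix its index.

For small $\varepsilon$, the $\delta/2$-neighborhood of the new problem lies in $\mathcal U_\delta^{\rm sym}$. Apply (6) to the chosen coordinate, with a loss that is zero near the origin and one outside a small interval.

(c) The trace is the sum over $\beta=e_y$ of the smallest deficit (5). For $|r|\le K$ we have $\mathbb P_r(Z=0)\ge e^{-K/\xi}$. Keeping only the term $Z=0$ in (5) gives the lower bound.

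For the upper bound, let $s$ attain $\Delta_K$. It is a weighted mean of bounded vectors, so it is bounded. Take $h=s_y$ on levels below $J=\lfloor K/2\rfloor$, and $h=f(\zeta)$ elsewhere. The upper levels cost $C/K$ by Lemma 3.3(a). The lower levels contribute nothing to $\partial h$, because $b\cdot\lambda=0$. Their remaining cost, summed over $y$, is at most

$$
\Delta_K+C\sup_{|r|>K}\mathbb P_r(|Z|<J)\le\Delta_K+C/K. \qquad ∎
$$

## 4 A Numerical Example

Take two classes with $\pi=(\frac12,\frac12)$, $n_{\rm te}=\tau n$ and $n_0=n_1=(1-\tau)n/2$. Let the classes be uniform on disjoint sets of $k/2$ symbols each, and put $\bar\lambda=n/k$. Then $G^{\rm eff}=2I$ and $V^{\rm eff}_{11}=1/(4n_{\rm te})$, as if the test labels were observed.

By symmetry, $\beta=(-1,1)$ is an eigenvector of $G$, with eigenvalue $2\vartheta$, say. The optimal $h$ changes sign when the classes are exchanged.

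On a symbol with total count $j\ge1$, the training count $Y$ is $\text{Binomial}(j,1-\tau)$. There $Dh$ ranges over the mean-zero functions of $Y$ that vanish at $Y=0$. By Lemma 2.1, the maximization in (4) amounts to projecting $Y$ onto these functions. The projection has squared norm

$$
\mathbb P(Y\ge1)\operatorname{Var}(Y\mid Y\ge1)=j\tau(1-\tau)-\frac{j^2(1-\tau)^2\tau^j}{1-\tau^j}.
$$

Average over $j\sim\text{Poisson}(\bar\lambda)$ and divide by $\bar\lambda\tau(1-\tau)$, the corresponding value for $G^{\rm eff}$. This gives

$$
\vartheta=1-(1-\tau)\sum_{j\ge0}\frac{e^{-\bar\lambda}\bar\lambda^j}{j!}\,\frac{(j+1)\tau^j}{1-\tau^{j+1}},\qquad \frac{V^\star_{11}}{V^{\rm eff}_{11}}=\frac{1/\vartheta-\tau}{1-\tau}>1 .
$$

For $\tau=\frac12$:

| Observations per symbol | $\vartheta$ | $V^\star_{11}/V^{\rm eff}_{11}$ |
|---|---|---|
| 1 | 0.29 | 5.9 |
| 2 | 0.50 | 3.0 |
| 5 | 0.84 | 1.4 |

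By Lemma 3.3(c), the gap persists when the classes overlap slightly.

## 5 Conclusion

For fixed class distributions, the semiparametric bound is attainable with no assumption on the score. When the alphabet grows with the sample, the correct bound is $V^\star$, and the same procedure attains it.

Our results are asymptotic and keep the number of classes fixed. The choice $L=\lceil\log N\rceil$ was made for the proofs, and we have not studied finite-sample performance. We also leave open the analogue of Theorem 3.7 for sample sizes of different orders.

## 6 Appendix

### 6.1 Upper Bounds

#### 6.1.1 Lemma

Let $\mathcal H_M$ be the set of functions with $|h|\le M$ and $|h(z)-h(z')|\le M|\rho(z)-\rho(z')|$. The entries of $g$ and $gg^T$ belong to $\mathcal H_{2L}$. Put $\mathcal E_r(h)=\sum_a\lambda_a\mathbb E_r(\nabla_ah)^2$. The Poisson Poincaré inequality states that $\operatorname{Var}_rF\le\mathcal E_r(F)$ for square-integrable $F$ [Last and Penrose, 2017, Chapter 18].

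**Lemma 6.1 (Smoothness Bounds).** *For $h\in\mathcal H_M$,*

$$
|\nabla_ah(z)|\le\frac{2M}{\kappa_a(1+|\zeta|)},\qquad \mathcal E_r(h)\le C\min\Big\{\frac{M^2}{1+|r|},\,M\|h\|_\infty\Big\},\qquad \mathbb E_r(\partial h)^2\le(\omega\cdot r)\,\mathcal E_r(h).
$$

#### 6.1.2 Proofs

*Proof of Lemma 6.1.* The first bound follows from the definition of $\rho$, and the third is Cauchy–Schwarz. Since $\kappa_a\ge1$, we have $\mathbb E_re^{-|\zeta|}\le e^{-(1-1/e)|r|}$. Hence $\mathbb P_r(|\zeta|\le|r|/2)\le e^{-|r|/8}$, and

$$
\mathbb E_r(1+|\zeta|)^{-i}\le C(1+|r|)^{-i},\qquad i=1,2. \tag{8}
$$

The second bound follows from (8), the first bound, and $|\nabla_ah|\le2\|h\|_\infty$. ∎

*Proof of Lemma 3.1.* Write $\tilde O(x)$ for $O_{\mathbb P}(xL^C)$.

**The estimated matrices.** Removing one or two observations changes $1+|\zeta|$ by a factor of at most 3. For $h\in\mathcal H_M$, the function $F(z)=z_ah(z-e_a)$ therefore satisfies $|\nabla_{a'}F|\le CM\kappa_a/\kappa_{a'}$. The Poincaré inequality gives $\operatorname{Var}_r(F/n_a)\le CM^2|r|/N^2$. Summing over symbols and using $\hat n_a/n_a=1+O_{\mathbb P}(n_a^{-1/2})$, we get

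$$
\hat{\mathbb E}_ag-Q_ag=\tilde O(N^{-1/2}),
$$

and likewise for $gg^T$. Put $R=\sum_ac_a\hat{\mathbb E}_ag$. Since $\sum_ac_aQ_a=0$ and $|c_a|/\sqrt{n_a}\le\sigma$,

$$
R/\sigma=N^{-1/2}\sum_x\varphi_g(Z_x)+\tilde O(N^{-1/2}). \tag{9}
$$

By (3), the leading term has covariance $\Sigma=B^{(L)}-A\Omega A^T$. Its norm is $O(L^C)$ by Lemma 6.1.

We have $A^TA\succeq G_L/L$. Thus $\tilde\pi-\pi=(\hat A^T\hat A)^{-1}\hat A^TR=\tilde O(\sigma)$, and so $\tilde\eta-\eta=\tilde O(N^{-1/2})$.

With $\eta$ in place of $\tilde\eta$, the second line of $\hat\Sigma$ is unbiased for the second term of (3). Symbol $x$ contributes at most $CL^2N^{-1}\min(1,|\zeta_x|)$ to each entry, so each entry has variance at most $CL^4/N$. Hence $\hat\Sigma-\Sigma=\tilde O(N^{-1/2})$.

**Linearization.** Let $W_0=(\Sigma+I/L)^{-1}$ and $\Theta=(A^TW_0A)^{-1}A^TW_0$. Every matrix inverted here has norm and inverse norm $O(L^C)$. Since $\hat\pi-\pi=(\hat A^T\hat W\hat A)^{-1}\hat A^T\hat WR$, (9) gives

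$$
u\cdot(\hat\pi-\pi)/\sigma=N^{-1/2}\sum_x\varphi_h(Z_x)+o_{\mathbb P}(1),\qquad h=u^T\Theta g .
$$

Here $h\in\mathcal H_M$ with $M=O(L^C)$, and $Q_yh=u_y$. Put $\Xi=\Theta\Sigma\Theta^T$, so that $u^T\Xi u=B(h)-u^T\Omega u$.

By the Gauss–Markov theorem, $\Theta$ minimizes

$$
\Theta(\Sigma+I/L)\Theta^T=\Theta(B^{(L)}+I/L)\Theta^T-\Omega
$$

subject to $\Theta A=I$. The minimum is $G_L^{-1}-\Omega$, which bounds $\Xi$ from above.

The function $x\mapsto\mathbb E_{r_x}h$ is admissible in (1), so (3) and Jensen's inequality give $\Xi\succeq V^{\rm eff}/\sigma^2$. In the balanced case, (4) with $\beta=G^{-1}u$ gives $B(h)\ge u^TG^{-1}u$.

**Normality.** Let $K=N^{1/4}$. For symbols with $|r_x|>K$, replace $Dh$ by $D$ applied to the constant $\mathbb E_{r_x}h$. By Lemmas 2.1 and 6.1, the normalized sum changes by a centered variable of variance at most $CM^2/K\to0$.

These symbols now contribute a linear combination of Poisson variables, with coefficients $O(M/\sqrt N)$ and variance $O(M^2)$. Split the variables into independent Poisson pieces of mean at most one. The fourth central moments of the resulting terms sum to $O(M^4/N)$.

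For the other symbols, $b\cdot\lambda=0$ gives

$$
\varphi_h-\mathbb E_r\varphi_h=\sum_ab_a\big[(Z_a-\lambda_a)(h(Z)-Q_ah)-Z_a\nabla_ah(Z-e_a)\big].
$$

We have $b_a^2\le1/\kappa_a$ and $|Z_a\nabla_ah(Z-e_a)|\le CM\min(1,\zeta_a)$. So the fourth moment is at most $CM^4(|r|+|r|^2)$. After normalization, these moments sum to $O(M^4K/N)\to0$. Lyapunov's theorem and the Cramér–Wold device finish the proof. ∎

*Proof of Lemma 3.2.* Pass to a subsequence on which $\omega\to\omega^\infty$ and $\pi\to\pi^\infty$. In this proof $P_a$ denotes the limiting distributions, including the limiting test mixture. Let $\bar P=\sum_aP_a$ and $\varrho=(dP_a/d\bar P)_a$. Let $v_\infty$ be the infimum in (1) at the limit.

Coordinatewise, $\omega\ge(1-o(1))\omega^\infty$ and $\pi\ge(1-o(1))\pi^\infty$. Since $\operatorname{Var}f=\min_t\mathbb E(f-t)^2$, it follows that $\liminf u^TV^{\rm eff}(\pi,P)u/\sigma^2\ge v_\infty$.

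Draw $X$ from the normalized measure $\bar P$, independently of the counts, and let $x$ be its symbol. Martingale convergence and the assumed $L^1$ convergence give $r_x/|r_x|\to\varrho(X)$ in probability. There are $O(\sqrt N)$ symbols, so $|r_x|\to\infty$ in probability. Since $\mathbb E_r|\zeta-r|\le C\sqrt{|r|}$, we obtain $\rho(Z_x)\to\varrho(X)$. Together with Lemma 6.1, this shows that every fixed polynomial $F$ satisfies

$$
Q_aF(\rho)\to\mathbb E_aF(\varrho),\qquad B(F(\rho))\to\sum_a\omega_a^\infty\,\mathbb E_aF(\varrho)^2 .
$$

Take a nearly optimal $f$ for $v_\infty$. Conditioning on $\varrho$ under $\bar P$ preserves each $\mathbb E_af$ and does not increase $\mathbb E_af^2$. We can then approximate $f$ in $L^2(\bar P)$ by a polynomial in $\varrho$.

The matrix $\mathbb E_y\varrho_{y'}=\int\varrho_y\varrho_{y'}\,d\bar P$ is invertible by linear independence. So small errors in the constraints can be corrected by small linear terms. For any $\varepsilon>0$ and all large $n$, we obtain bounded vectors $\theta$ with $A^T\theta=u$ and

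$$
B(\theta^Tg)\le u^T\Omega u+v_\infty+\varepsilon .
$$

Thus $A$ has full column rank. The result follows because $u^TG_L^{-1}u$ is the minimum of $B(\theta^Tg)+\|\theta\|_2^2/L$ subject to $A^T\theta=u$. ∎

*Proof of Lemma 3.3.* Throughout, $\|\beta\|_2\le1$.

(a) Since $b\cdot\lambda=0$, we have $\partial h(z)=\sum_ab_a\lambda_ah(z+e_a)$. The part of the integrand in (5) that depends on level $j$ is therefore

$$
(\omega\cdot r)\,\mathbb E_r[(h-f(r))^2;\,|Z|=j]+\mathbb E_r[(\partial h)^2;\,|Z|=j-1].
$$

By balance, $f(\zeta)$ is a bounded Lipschitz function of $z/|z|$. Given $|Z|=j$, the vector $Z$ is multinomial with probabilities $\lambda/|\lambda|$. So the first term is at most $C|r|\,\mathbb P_r(|Z|=j)/j$. The second is at most

$$
C|\lambda|^2\,\mathbb P_r(|Z|=j-1)/j^2=C|\lambda|\,\mathbb P_r(|Z|=j)/j .
$$

Sum over $j\ge J$ and integrate.

**A smooth near-maximizer.** Let $Q=\sum_a\omega_aQ_a$. Ignore the points with $Q(z)=0$, which do not enter (4). By Lemma 2.1, $B_j\succeq\operatorname{diag}(Q)$. The identity $(z_a+1)\mu(z+e_a)=\kappa_aQ_a(z)$ gives $|B_j(z,z')|\le C(j+1)Q(z)$.

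Thus $\operatorname{diag}(Q)^{-1}B_j$ has entries bounded by $C(j+1)$ and determinant at least one. The vector $\operatorname{diag}(Q)^{-1}A_j\beta$ is also bounded. By Cramer's rule, the maximizer $B_j^{-1}A_j\beta$ on level $j$ is bounded by a constant that does not depend on the profile.

Use these maximizers on levels below $J$, and $f(\zeta)$ elsewhere. By (a), the resulting $h$ is within $C/J$ of the supremum in (4). It lies in $\mathcal H_M$ for some $M=M(J)$. Indeed, $f(\zeta)=f(\rho)$ is Lipschitz in $\rho$ on $z\ne0$, and each point on a level below $J$ is separated from all others in $\rho$.

(b) Extend $h$ to a function of $\rho\in[0,1]^{\mathcal A}$ with the same bound and Lipschitz constant. Its tensor Bernstein polynomial $h_k$ of order $k$ lies in $\mathcal H_M$ and satisfies $\|h-h_k\|_\infty\le CM/\sqrt k$. Its coefficients are bounded in terms of $k$ and $M$.

Lemma 6.1 gives $B(h)\le CM^2$ and $B(h-h_k)\le CM^2/\sqrt k$. Let $L\to\infty$, then $k\to\infty$, then $J\to\infty$. Since $G_L\preceq G$, the claim follows.

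(c) The objective in (4) is $\int\Phi\,d\nu$, where

$$
\Phi(r)=2(\beta\cdot r)\,\mathbb E_rh-(\omega\cdot r)\,\mathbb E_rh^2-\sum_{a,a'}b_ab_{a'}\lambda_a\lambda_{a'}\,\mathbb E_r[\nabla_ah\,\nabla_{a'}h].
$$

Let $h\in\mathcal H_M$. The derivative of $\mathbb E_rF$ in $r_a$ is $\kappa_a\mathbb E_r\nabla_aF$. Lemma 6.1 and (8) therefore show that $\Phi$ is $C_M$-Lipschitz on the orthant. Also, $\Phi$ and its derivatives in $(b,\omega)$ are bounded by $C_M|r|$. Hence $G$ changes by at most $C/J+C_{M(J)}\delta$, for every $J$.

(d) Subadditivity of the supremum gives $G(\nu_1+\nu_2)\preceq G(\nu_1)+G^{\rm eff}(\nu_2)$. Conversely, use the near-maximizer for $\nu_1$. For $|r|>K\ge4J$ we have $\mathbb P_r(|Z|<J)\le C/K$. By (a) and Lemma 6.1, its deficit on $\nu_2$ is at most $C/J+C_{M(J)}/K$. Let $K\to\infty$ and then $J\to\infty$. ∎

### 6.2 Lower Bounds

We use the following form of the local asymptotic minimax theorem [van der Vaart and Wellner, 1996, Theorem 3.11.5]. Suppose experiments indexed by $t\in\mathbb R$ are locally asymptotically normal (LAN) with information $\mathcal I>0$. This means that, under $t=0$, the log likelihood ratios are $tX_n-t^2\mathcal I/2+o_{\mathbb P}(1)$, with $X_n\to\mathcal N(0,\mathcal I)$ in law. Then all estimators $T_n$, possibly randomized, satisfy

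$$
\sup_{E\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in E}\ \mathbb E_t\,\ell(T_n-\alpha t)\ge\mathbb E\,\ell\big(\mathcal N(0,\alpha^2/\mathcal I)\big). \tag{10}
$$

To prove (6), we may pass to subsequences on which any bounded quantities converge. We do so without further comment.

#### 6.2.1 Lemmas

**Lemma 6.2 (An Exact Path).** *Given $\beta$ and $u$, put*

$$
d=\beta-\Omega u,\qquad f=\frac{\beta\cdot p}{p_\gamma},\qquad k_a=\frac{b_a(f-u_a)}{\sqrt N},\qquad w_t=\pi+t\sigma d .
$$

*Then the functions $p_{y,t}=p_y(1+tk_y\pi_y/w_{t,y})$ satisfy $\sum_yw_{t,y}p_{y,t}=p_{\rm te}(1+tk_{\rm te})$ pointwise.*

For the next lemma, identify $r$ with $(r_y)_{y\in\mathcal Y}$ through $r_{\rm te}=\pi\cdot r$. For bounded $\chi$ on the cube $[0,1]^{\mathcal Y}$, put

$$
\mathcal K\chi(z)=\int_{[0,1]^{\mathcal Y}}\mathbb P_r(Z=z)\chi(r)\,dr,\qquad \mu^0=\mathcal K1 .
$$

**Lemma 6.3 (Completeness of Leave-One-Out Equations).** *Fix $\kappa$ and an interior $\pi$. Let $\Psi$ be finitely supported on $\{z\ne0\}$, and suppose $\sum_z\Psi(z)Dh(z)=0$ for all $h$. Then*

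$$
\inf_\chi\sum_{z\neq0}\frac{(\Psi(z)-\mathcal K\chi(z))^2}{\mu^0(z)}=0 .
$$

#### 6.2.2 Proofs

*Proof of Lemma 6.2.* We have $\sum_ac_ap_ak_a=\sigma\sum_a\omega_ap_a(f-u_a)=\sigma\,d\cdot p$. Substitute this into

$$
\sum_yw_{t,y}p_{y,t}=p_{\rm te}+t\sigma\,d\cdot p+t\sum_y\pi_yp_yk_y. \qquad ∎
$$

*Proof of Lemma 6.3.* Let $\varphi\in L^2(\mu^0)$, with $\varphi(0)=0$, satisfy $\sum_z\varphi(z)\mathcal K\chi(z)=0$ for all $\chi$. By the projection theorem, it suffices to show that $\sum_z\varphi(z)\Psi(z)=0$.

For almost every $r$ in the cube, the series $\sum_z\varphi(z)\lambda^z/z!$ converges absolutely and equals zero. Restricting to rays shows that each homogeneous part vanishes almost everywhere. Each part therefore vanishes on the whole hyperplane $b\cdot\lambda=0$, and is divisible by $b\cdot\lambda$. So for some $h$,

$$
\sum_{|z|=j}\varphi(z)\frac{\lambda^z}{z!}=(b\cdot\lambda)\sum_{|z|=j-1}h(z)\frac{\lambda^z}{z!}=\sum_{|z|=j}Dh(z)\frac{\lambda^z}{z!}.
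$$

Thus $\varphi=Dh$ on every level, and the claim follows. ∎

*Proof of Lemma 3.4.* Replace $P_y$ by $(1-\varepsilon)P_y+\varepsilon(m+1)^{-1}\sum_{y'}P_{y'}$. For small $\varepsilon$ this stays in $\mathcal U_{\delta/2}$ and preserves linear independence. It applies one Markov kernel to all classes, so by Jensen's inequality it can only increase (1). It therefore suffices to treat the new distributions.

Their likelihood ratios are bounded. Hence $\beta=(G^{\rm eff})^{-1}u$ and $f$ are bounded uniformly in $n$. Use the path of Lemma 6.2. Since $\mathbb E_af=u_a$, the $p_{y,t}$ are probability densities for large $n$. Integrating the identity in that lemma shows that $w_t$ sums to one. Also $w_{t,y}/\pi_y\to1$, so each fixed $t$ eventually gives a point of $\mathcal U_\delta$.

The intensity of sample $a$ is multiplied by $1+t(1+o(1))\eta_a(f-u_a)/\sqrt{n_a}$. A Taylor expansion of the Poisson likelihood gives LAN with information $\sum_a\omega_a\operatorname{Var}_af=v/\sigma^2$. Moreover,

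$$
u\cdot(w_t-\pi)/\sigma=t\,u\cdot d=tv/\sigma^2 .
$$

Now apply (10). ∎

*Proof of Lemma 3.5.* Since $V^\star\mathbf 1=0$, we may center $u$ so that $u\cdot\pi=0$. By Lemma 3.3(c), we may assume that the class distributions have finite supports.

**Step 1: the prior.** Fix a small $\varepsilon>0$ and a large $K\ge m+2$. Multiply every $r_x$ by $1-\varepsilon$. Call a symbol *heavy* if now $|r_x|>K$, and let $\nu_2$ be the profile of the heavy symbols. Let $\nu_1$ be the profile of the other symbols plus $2\varepsilon$ times Lebesgue measure on the cube. Then $\int r_y\,d(\nu_1+\nu_2)=1$ for every $y$. Put

$$
G'=G(\nu_1)+G^{\rm eff}(\nu_2),\qquad \beta=(G')^{-1}u,\qquad v'=u^T\big((G')^{-1}-\Omega\big)u .
$$

By Lemma 3.3(c) and (d), $v'$ is as close to $v/\sigma^2$ as we wish. Take $d$, $f$ and $w_t$ from Lemma 6.2. Let $\chi$ be a bounded function on the cube, to be chosen in Step 4. Constants may now depend on $\varepsilon$, $K$, $\chi$ and $t$.

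Under parameter $t$, tilt the heavy symbols as in Lemma 6.2. Replace all other symbols by *light* symbols, whose vectors $r$ form a Poisson process with intensity

$$
N\,d\nu_1+t\sqrt N\,\chi(r)\,dr .
$$

This intensity is nonnegative for large $n$. A light symbol has weight $r_y/N$ in class $y$ and weight $w_t\cdot r/N$ in the test set.

The total weight of class $y$ is $H_y=1+O_{\mathbb P}(N^{-1/2})$. Normalizing gives a label shift model $(\pi',P')$ with $\pi'_y\propto w_{t,y}H_y$. We reveal Poisson counts whose means are $n_a$ times the unnormalized weights. The reduction in Section 3.1 still applies, because $N^{-1/2}=o(N^{-1/4})$.

Name the symbols at random, without replacement, from a finite set that is large enough with probability tending to one. The data are then a randomization, not depending on $t$, of the heavy counts and the numbers

$$
F_z=\#\{\text{light symbols with count vector }z\},\qquad z\ne0 .
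$$

We check that $(\pi',P')\in\mathcal U_\delta^{\rm sym}$ with probability tending to one. Split each dyadic shell of $\{0<|r|\le K\}$ into a bounded number of sets of relative diameter at most $\varepsilon$. Suppose set $i$ has scale $s_i$ and contains $k_i$ original symbols. It receives $\text{Poisson}(k_i)$ copies of them.

Matching copies to originals within each set costs $O(\varepsilon)$ in $L^1$. The unmatched symbols have expected total weight of order at most

$$
N^{-1}\sum_is_i\sqrt{k_i}\le N^{-1}\Big(\sum_is_i\Big)^{1/2}\Big(\sum_is_ik_i\Big)^{1/2}=O(N^{-1/2}).
$$

The rescaling and the Lebesgue component cost $O(\varepsilon)+o_{\mathbb P}(1)$. The constants multiplying $\varepsilon$ here depend only on $m$. Finally $\pi'-\pi=o_{\mathbb P}(1)$, so it is enough to take $\varepsilon$ small relative to $\delta$.

**Step 2: the likelihood.** From now on, $\mu$ and $Q_a$ refer to $\nu_1$, and inner products are in $L^2(\mu)$ on $\{z\ne0\}$. A bar denotes the posterior mean given $Z=z$ under $\nu_1$.

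The $F_z$ are independent Poisson variables with means $N\mu_t(z)$, where

$$
\frac{\mu_t(z)}{\mu(z)}=1+\frac{t\,s(z)}{\sqrt N}+O\Big(\frac{e^{|z|}}N\Big),\qquad s=\frac{\mathcal K\chi}\mu+\bar S,\qquad S(z,r)=\frac{d\cdot r}{b_{\rm te}}\Big(\frac{z_{\rm te}}{\lambda_{\rm te}}-1\Big).
$$

This expansion uses $\mu\ge2\varepsilon\mu^0$, $|d\cdot r|\le C\lambda_{\rm te}$ and $|r|\le K$. The same facts give $|s(z)|\le C(1+|z|)$. Every exponential moment of $\mu$ on $\{z\neq0\}$ is bounded in $n$, since $|r|\le K$ and $\int|r|\,d\nu_1\le C$. A Taylor expansion and Lyapunov's theorem therefore give LAN with information

$$
\mathcal I=\|s\|^2+\mathcal I_2,\qquad \mathcal I_2=\int\sum_a\omega_ar_a(f-u_a)^2\,d\nu_2 .
$$

**Step 3: the target.** Let $q(r)=-\sum_yb_yu_y\lambda_y$. Since $u\cdot\pi=0$,

$$
u\cdot\pi'/\sigma=t\,u\cdot d+N^{-1/2}\sum_xq(r_x)+o_{\mathbb P}(1),
$$

where the sum is over the symbols of the perturbed model. Let $\bar q_t$ be the posterior mean under $t$, and set $\bar q_t(0)=\bar q(0)=0$. Let $W$ be the centered version of

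$$
N^{-1/2}\sum_{x\text{ light}}\big(q(r_x)-\bar q_t(Z_x)\big).
$$

Given the data, the vectors of the observed light symbols are independent. The unobserved ones form an independent Poisson process. All summands of $W$ are $O(N^{-1/2})$. The conditional variance of $W$ has variance $O(1/N)$ and mean $\varsigma^2+o(1)$, where

$$
\varsigma^2=\int\mathbb E_r\big(q(r)-\bar q(Z)\big)^2d\nu_1 .
$$

Hence the conditional law of $W$ converges in probability to $\mathcal N(0,\varsigma^2)$.

The light part of the target, minus $W$, equals

$$
N^{-1/2}\sum_{z\ne0}\big(F_z-N\mu_t(z)\big)\bar q_t(z)+\sqrt N\int q\,d\nu_1+t\int q\chi\,dr .
$$

The likelihood ratio expansion behind Step 2 gives $|\bar q_t-\bar q|\le C(1+|z|)/\sqrt N$. So replacing $\bar q_t$ by $\bar q$ costs $o_{\mathbb P}(1)$. Then replacing $\mu_t$ by $\mu$ produces the term $-t\langle\bar q,s\rangle+o(1)$.

The heavy part is deterministic. Up to $o(1)$, it is linear in $t$ with slope

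$$
-\int\sum_a\omega_ar_au_a(f-u_a)\,d\nu_2=\mathcal I_2-d^TG^{\rm eff}(\nu_2)\beta ,
$$

where we used $\sum_a\omega_ar_a(f-u_a)=d\cdot r$. Altogether, for a statistic $U$ that does not depend on $t$,

$$
u\cdot\pi'/\sigma=U+\alpha t+W+o_{\mathbb P}(1), \tag{11}
$$

$$
\alpha=u\cdot d+\int q\chi\,dr-\langle\bar q,s\rangle+\mathcal I_2-d^TG^{\rm eff}(\nu_2)\beta .
$$

**Step 4: the least favorable direction.** Let $h$ solve (4) for $\nu_1$, level by level, and put $\varphi=Dh-\sum_yb_yu_yz_y$. The normal equations give

$$
\langle Dh,Dh'\rangle=\sum_y\beta_yQ_yh',\qquad (Q_yh)_y=G(\nu_1)\beta,\qquad \|Dh\|^2=\beta^TG(\nu_1)\beta
$$

for all finitely supported $h'$. The function $h$ may be unbounded. However, its truncations to finitely many levels converge in $L^2(Q_a)$, and their images under $D$ converge in $L^2(\mu)$. So the integrated identities of Lemma 2.1 apply to it. They give

$$
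\langle\varphi,\mathcal K\chi/\mu\rangle=\int q\chi\,dr,\qquad \langle\varphi,\bar S\rangle=d^TG(\nu_1)\beta .
$$

Since $G'\beta=u$, we conclude that

$$
\alpha=\langle\varphi-\bar q,s\rangle+\mathcal I_2. \tag{12}
$$

We now choose $\chi$ so that $s$ is close to $\varphi-\bar q$. Let $\psi=\varphi-\bar q-\bar S$. For finitely supported $h'$, Lemma 2.1 gives $\langle\bar q,Dh'\rangle=0$ and

$$
\langle\psi,Dh'\rangle=\sum_y(\beta-\Omega u-d)_y\,Q_yh'=0 .
$$

The norm of $\psi1\{|z|>J\}$ tends to zero as $J\to\infty$, uniformly in $n$. For the term $Dh$, the squared norm of the tail is the contribution of levels $j\ge J$ to (4). This is at most $C\int|r|\,\mathbb P_r(|Z|\ge J)\,d\nu_1$. The other terms are $O(1+|z|)$, and $\mu$ has bounded exponential moments.

Fix $\varepsilon'>0$, and choose $J$ so that this norm is below $\varepsilon'/2$. The vectors $\Psi=\mu\psi1\{|z|\le J\}$ are bounded in a fixed finite-dimensional space. They annihilate every $Dh'$, because $D$ respects levels.

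Pass to a subsequence on which $\Psi$, $\pi$ and $\kappa$ converge, and apply Lemma 6.3 to the limit. The resulting $\chi$ also works for large $n$, by dominated convergence and $|\mathcal K\chi|\le\|\chi\|_\infty\mu^0$. Since $\mu\ge2\varepsilon\mu^0$, we can thus arrange that

$$
\|\varphi-\bar q-s\|\le\varepsilon'\quad\text{for all large }n. \tag{13}
$$

**Step 5: the variance.** By (12), $\alpha^2/\mathcal I$ is the squared length of the projection of $(\varphi-\bar q,\sqrt{\mathcal I_2})$ onto $(s,\sqrt{\mathcal I_2})$. We have $\mathbb E_r\varphi=q(r)$ for $\nu_1$-almost every $r$, and $\varphi(0)=0$. So (13) gives

$$
\frac{\alpha^2}{\mathcal I}+\varsigma^2+(\varepsilon')^2\ \ge\ \|\varphi-\bar q\|^2+\varsigma^2+\mathcal I_2=\int\operatorname{Var}_r\varphi\,d\nu_1+\mathcal I_2 .
$$

Expanding both terms with Lemma 2.1 shows that the right side equals

$$
\beta^TG'\beta-2u^T\Omega G'\beta+u^T\Omega u=v' .
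$$

By (11) and the conditional law of $W$, estimating $u\cdot\pi'/\sigma$ under a loss $\ell$ is asymptotically the same as estimating $\alpha t$ under

$$
\ell^*(x)=\mathbb E\,\ell\big(x-\mathcal N(0,\varsigma^2)\big).
$$

The approximation is uniform over estimators, because $\ell$ is bounded and uniformly continuous. The function $\ell^*$ is again a loss, since the normal density is symmetric and unimodal.

The worst-case risk over $\mathcal U_\delta^{\rm sym}$ is at least the risk under each of our priors, up to $o(1)$. By (10), it is asymptotically at least

$$
\mathbb E\,\ell\big(\mathcal N(0,\alpha^2/\mathcal I+\varsigma^2)\big)\ge\mathbb E\,\ell\big(\mathcal N(0,v'-(\varepsilon')^2)\big).
$$

If $\mathcal I\to0$, then (13) gives $\varsigma^2\ge v'-(\varepsilon')^2-o(1)$, and the same bound follows from $\ell^*\ge\ell^*(0)$.

Let $\varepsilon'\to0$, $K\to\infty$ and $\varepsilon\to0$. Rescaling the argument of the loss by $\sigma/\sqrt v$ gives (6). ∎
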